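\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gam}{\textsf{Gamma}}
\newcommand{\Bet}{\textsf{Beta}}
\newcommand{\Bin}{\textsf{Bin}}
\newcommand{\GBAS}{\textsf{GBAS}}

\title{The cost of a known relative error distribution\\ for the mean of Bernoulli random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph*{Abstract}

The Gamma Bernoulli Approximation Scheme (\GBAS) turns an average of $k/p$ Bernoulli draws of mean $p$ into a gamma random variable with shape $k$ and rate $p$. This yields an estimate whose relative error has a known distribution. Huber's later two-stage method saves nearly a factor of $1-p$, but gives up that distribution. This work determines what it costs to keep it. Producing the gamma distribution exactly takes $k/p$ draws at every $p$, so \GBAS{} cannot be improved. If a total variation error $\eta\in[e^{-k},k^{-2}]$ is allowed, the optimal number falls to $k(1-p)/p+\Theta(\sqrt{k\ln(1/\eta)})$, and one algorithm attains this for all $p\ge k^{-1/3}$ at once. For relative error $\epsilon$ and a fixed failure probability, the best estimate whose relative error distribution is exactly free of $p$ reads, in the worst case, $\Theta(\epsilon^{-1}\sqrt{\ln(1/\epsilon)})$ more successes than the Central Limit Theorem predicts.

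\section{Introduction}

Let $B_1,B_2,\ldots$ be independent, identically distributed (iid) Bernoulli random variables with unknown mean $p\in(0,1]$. An algorithm reads the stream up to an almost surely finite stopping time $T$, and may use auxiliary randomness at no charge. Its running time is $\bbE_p(T)$. If $S$ is the number of ones read, Wald's identity gives $\bbE_p(S)=p\,\bbE_p(T)$. An algorithm with output $\hat p$ is an \emph{$(\epsilon,\delta)$-randomized approximation scheme} (ras) if
\[
\bbP_p\left(\left|\frac{\hat p}{p}-1\right|>\epsilon\right)\le\delta\qquad\text{for all }p\in(0,1].
\]
Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta/2)$. The Central Limit Theorem (CLT) suggests a running time of $(1-p)z^2\epsilon^{-2}/p$.

Write $T_k$ for the position of the $k$th one. Dagum, Karp, Luby, and Ross \cite{DKLR} obtained an ras by returning a constant divided by $T_k$. Mendo and Hernando \cite{MH} found, under mild conditions, the best confidence that an estimate based on $T_k$ can guarantee. Huber \cite{Hu17} added a smoothing step. Here and below, $\Gamma_n$ is a sum of $n$ iid exponential variables of rate 1, which are independent of the stream.

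\paragraph*{\GBAS}
\begin{enumerate}
\item Given $k\ge2$, read the stream up to $T_k$ and draw $X=\Gamma_{T_k}$.
\item Return $\hat p=(k-1)/X$.
\end{enumerate}

The variable $X$ has the $\Gam(k,p)$ distribution, with shape $k$ and rate $p$. So $\hat p$ is unbiased. It is also \emph{pivotal}, meaning that the distribution of $\hat p/p$ is the same for all $p$. This gives exact confidence intervals at every level.

The weakness of \GBAS{} is that its running time $k/p$ lacks the factor $1-p$. In \cite{Hu22}, Huber uses a first stage to bound $p$ from below, and then runs the method of \cite{DKLR} with a smaller $k$. His estimate of the speedup falls short of $1/(1-p)$ by a relative error of order $\sqrt\epsilon$, and by a factor $\ln(2/\delta)/\ln(1/\delta)$ that comes from dividing $\delta$ between the stages. A shifted grid restores unbiasedness, but the distribution of the relative error now depends on $p$. Multi-stage schemes such as those of Chen \cite{Chen} also guarantee coverage without being pivotal.

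This raises the question of whether the \GBAS{} distribution had to be given up. Call an algorithm a \emph{$(k,\eta)$-sampler} if, for every $p\in(0,1]$, the distribution of its output is within total variation distance $\eta$ of $\Gam(k,p)$. Such a sampler can replace the first line of \GBAS{} in any application, and no probability changes by more than $\eta$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $e^{-k}\le\eta\le k^{-2}$.
\begin{enumerate}
\item[(a)] Every $(k,0)$-sampler has $\bbE_p(T)\ge k/p$ for every $p$.
\item[(b)] Every $(k,\eta)$-sampler has, for every $p$,
\[
\bbE_p(T)\ge\frac{k(1-p)}{p}+c\sqrt{k\ln(1/\eta)}-\frac Cp .
\]
\item[(c)] Some $(k,\eta)$-sampler has, for every $p$,
\[
\bbE_p(T)\le\frac{k(1-p)}{p}+C\sqrt{k\ln(1/\eta)}+\frac{C\ln k}{p}.
\]
\end{enumerate}
\end{theorem}

The final terms are negligible when $p\ge k^{-1/3}$. So none of the factor $1-p$ can be recovered at $\eta=0$, while for fixed $p<1$ all of it is recovered when $\ln(1/\eta)=o(k)$.

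The second result asks for exact pivotality, but leaves the error distribution free. Define the \emph{overhead} of an ras as the largest expected number of ones it reads beyond the CLT count:
\[
\Omega=\sup_{0<p\le1}\left[\,p\,\bbE_p(T)-(1-p)z^2\epsilon^{-2}\right].
\]

\begin{theorem}\label{thm:pivot}
Fix $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$ such that the following hold for all small enough $\epsilon$.
\begin{enumerate}
\item[(a)] Every pivotal $(\epsilon,\delta)$-ras has $\Omega\ge c_\delta\,\epsilon^{-1}\sqrt{\ln(1/\epsilon)}$.
\item[(b)] Some unbiased, pivotal $(\epsilon,\delta)$-ras has $\Omega\le C_\delta\,\epsilon^{-1}\sqrt{\ln(1/\epsilon)}$.
\end{enumerate}
\end{theorem}

Part (b) removes the loss from dividing $\delta$, reduces the relative loss at fixed $p<1$ from order $\sqrt\epsilon$ to order $\epsilon\sqrt{\ln(1/\epsilon)}$, and keeps both features of \GBAS. Part (a) shows that no pivotal method has a smaller order of overhead. The logarithm is caused by pivotality, since ordinary double sampling has overhead $O(1/\epsilon)$ (Section~\ref{sec:double}).

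Theorem~\ref{thm:main} is a sequential comparison of experiments in the sense of Le Cam. Related comparisons, such as those of Ouimet \cite{Ou} for the negative binomial and of Axelrod et al.\ \cite{AGHSV} for sample amplification, use a fixed sampling plan and have polynomially small or constant error. The constructions here draw on Bernoulli factories \cite{KO,NP}, and the lower bounds draw on Wald \cite{Wald} and on Stein and Wald \cite{SW}.

Section 2 builds the sampler, and Section 3 makes it exactly pivotal and unbiased. Section 4 proves the lower bounds, and Section 5 concludes. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\delta$ in arguments about an ras. Frequent use is made of the Chernoff bound
\begin{equation}\label{eq:tail}
\bbP(|\Gamma_n/n-1|>u)\le2\exp(-nu^2/4),\qquad 0<u\le1 .
\end{equation}

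\section{The multi-stage algorithm}

\GBAS{} uses the stream to thin a Poisson process. The factor $1-p$ is lost through the randomness in the number of Poisson points. The first step is therefore to fix the number of points.

\paragraph*{\textsf{thinned\_beta}}
\begin{enumerate}
\item Given positive integers $s$ and $b$, let $U_{(1)}<\cdots<U_{(n)}$ be the order statistics of $n=s+b-1$ iid uniforms over $[0,1]$.
\item Read the stream up to $\min(T_s,n)$. Return $U_{(T_s)}$ if $T_s\le n$, and return 1 otherwise.
\end{enumerate}

\begin{theorem}\label{thm:beta}
The output of \textsf{thinned\_beta} is distributed as $\min(Y/p,1)$, where $Y\sim\Bet(s,b)$.
\end{theorem}

\begin{proof}
Give $U_{(i)}$ the label $B_i$. For $x<1$, the output is at most $x$ exactly when at least $s$ points of $[0,x]$ have label 1. The number of such points is $\Bin(n,px)$, and this is at least $s$ with probability $\bbP(Y\le px)$.
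\end{proof}

A beta variable with mean near $p$ and $s\approx k(1-p)$ has relative variance about $1/k$, as a gamma variable of shape $k$ does. Its higher moments are wrong, however. They will be corrected by choosing $s$ and $b$ at random.

\subsection{A local Bernoulli factory}

The correction uses the following result of Nacu and Peres \cite[Theorem 2 and Proposition 21]{NP}. Let $F$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. Then there is an algorithm that, for every $w\in I$, turns iid bits of mean $w$ into a bit of mean $F(w)$. The number of input bits has an exponential tail, uniformly over $w\in I$.

The next theorem is a version for short intervals, with constants that do not depend on the function or the interval.

\begin{theorem}\label{thm:factory}
There is an absolute constant $A\ge1$ with the following property. Let $0<a<1$ and $0<\sigma\le a(1-a)/2$. Let $f$ be analytic on the complex disk $|y-a|<\sigma$ and real on the real axis, with $|f|\le1$. Then there is an algorithm that, for every real $y$ with $|y-a|\le\sigma/A$, turns iid bits of mean $y$ into a bit of mean $1/2+f(y)/4$. It reads at most $Na^2(1-a)/\sigma^2$ ones, where $\bbE(e^{N/A})\le2$.
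\end{theorem}

\begin{proof}
Put $n=a(1-a)/\sigma^2$, $i=\lfloor na\rfloor$, and $l=\lfloor n(1-a)\rfloor$. Note that $na\ge4$ and $1/n\le\sigma/2$. Let
\[
u(y)=\bbP(\Bin(i+l+1,y)\ge i+1).
\]
A bit of mean $u(y)$ can be made by reading at most $i+1\le2na$ ones. The polynomial $u'$ is the $\Bet(i+1,l+1)$ density.

On the disk, $|y|\ge a/2$ and $|1-y|\ge(1-a)/2$. Hence
\[
\frac{u''(y)}{u'(y)}=\frac{n(a-y)}{y(1-y)}+e(y),\qquad |e(y)|\le\frac2a+\frac2{1-a}\le\frac1\sigma ,
\]
and $|u''/u'|\le5/\sigma$. It follows that
\begin{equation}\label{eq:univalent}
|u'(y)/u'(a)-1|\le e^{1/4}-1<1/2\qquad\text{for }|y-a|\le\sigma/20 .
\end{equation}
Since $u'$ is a density, this forces $u'(a)\le20/\sigma$. In the other direction, the beta distribution has mean within $1/n$ of $a$ and variance at most $\sigma^2+n^{-2}$. So at least half of its mass is within $2\sigma$ of $a$. Log-concavity gives $u'(y)\le u'(a)e^{|y-a|/\sigma}$ on $(0,1)$, and therefore $u'(a)\ge1/(60\sigma)$.

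By \eqref{eq:univalent} and Rouch\'e's theorem, $u$ is injective on $|y-a|<\sigma/20$, and the image contains the disk of radius $r_0=1/2400$ about $u(a)$. Put $v=(u(y)-u(a))/r_0$. As a function of $v$, $f$ is analytic and bounded by 1 on the unit disk. Thus $f(y)=\sum_{m\ge0}c_mv^m$ with $c_m\in[-1,1]$. For $A$ large, $|y-a|\le\sigma/A$ implies $|v|\le30/(Ar_0)\le1/4$.

Mixing with a known coin gives bits of mean $w=(u(y)+1-u(a))/2=1/2+r_0v/2$. Apply the Nacu--Peres theorem to the fixed function $1/2+(2/r_0)(w-1/2)$ on the fixed interval $|w-1/2|\le r_0/8$. This gives random signs of mean $2v$. Now choose $m\ge0$ with probability $2^{-m-1}$, and multiply $m$ of these signs by an independent sign of mean $c_m$. The product has mean $f(y)/2$. Return 1 when it is positive, and 0 otherwise.

The number of bits of mean $u(y)$ used is at most a geometric sum of variables with a fixed exponential tail. Enlarging $A$ gives the bound on $N$.
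\end{proof}

\subsection{Mixing betas to make a gamma}

Suppose a lower bound $p_0\in[0,1]$ on $p$ is available. Given an integer $k\ge1$ and an accuracy parameter $\Lambda\ge1$, set
\[
\Delta=\sqrt{\Lambda/k},\qquad d=\lfloor kp_0(1-24A\Delta)\rfloor .
\]
The aim is to read about $d$ fewer ones than \GBAS{} does. Suppose that $d\ge1$, so that $24A\Delta<1$ and $d<k$. Put
\[
j=\lceil(k-d)^2/d\rceil,\qquad \nu=(\sqrt d+\sqrt j)^2,\qquad a=\frac{\sqrt d}{\sqrt d+\sqrt j}.
\]
These satisfy
\begin{equation}\label{eq:params}
\nu a^2=d,\qquad \nu(1-a)^2=j,\qquad k\le\nu a\le k+\sqrt k,\qquad a\le d/k\le p_0(1-24A\Delta).
\end{equation}
The $\Gam(k,\nu)$ density on $(0,1)$ is proportional to
\begin{equation}\label{eq:factor}
y^{k-d-1}(1-y)^je^{h(y)},\qquad\text{where}\quad h(a)=0,\quad h'(y)=\frac dy+\frac j{1-y}-\nu=\frac{\nu(y-a)^2}{y(1-y)} .
\end{equation}
Let $\sigma=12Aa\Delta$, which is at most $a(1-a)/2$ by \eqref{eq:params}. On the disk $|y-a|<\sigma$, the function $h$ is analytic and
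\[
|h|\le M:=\frac{2\nu\sigma^3}{a(1-a)}.
\]
So Theorem~\ref{thm:factory} applies to $f=h/M$ on the interval $J=[a(1-12\Delta),a(1+12\Delta)]$.

The factor $e^{h}$ is all that separates \eqref{eq:factor} from a beta density. The algorithm cancels it by simulating data whose likelihood contains $e^{-h}$. Such a factor comes from Poisson thinning, as in the exact simulation of diffusions \cite{BPR}. Lines 2 and 3 do not touch the real stream.

\paragraph*{\textsf{gamma\_block}}
\begin{enumerate}
\item Given $k$, $\Lambda$, and $p_0$, return $\Gamma_{T_k}$ if $d\le0$.
\item Draw $Y$ from $\Gam(k,\nu)$ conditioned to lie in $J$. Using simulated bits of mean $Y$, run the factory for $h/M$ a Poisson number of times, with mean $4M$.
\item Let $\alpha$ and $\beta$ be the total numbers of ones and zeros read by those runs that returned 1. If $\alpha>C_0k$, reset $\alpha$ and $\beta$ to 0. Here $C_0$ is a large absolute constant.
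\item Run \textsf{thinned\_beta} on the real stream with $s=k-d+\alpha$ and $b=j+\beta+1$. Return $\nu$ times its output.
\end{enumerate}

\begin{theorem}\label{thm:block}
For every $p$, \textsf{gamma\_block} reads $S\le Ck$ ones, and
\[
\bbE_p(S)\le k(1-p_0)+Cp_0\sqrt{k\Lambda}+1 .
\]
If $p\ge p_0$, its output is within total variation distance $11e^{-\Lambda}$ of $\Gam(k,p)$.
\end{theorem}

\begin{proof}
Since $k-d\le k(1-p_0)+24Ap_0k\Delta+1$, the case $d\le0$ is immediate. Let $d\ge1$. By Theorem~\ref{thm:factory} and \eqref{eq:params},
\[
\bbE(\alpha)\le4MAa^2(1-a)/\sigma^2=8A\nu a\sigma\le Cp_0k\Delta .
\]
As $S\le s$, the bounds on $S$ follow.

Let $N^*$ be the sum of the variables $N$ over all runs. Then $\bbE(e^{N^*/A})\le e^{4M}$. So except with probability $e^{-\Lambda}$,
\[
\alpha\le A(4M+\Lambda)a^2(1-a)/\sigma^2\le C(k\Delta+\Lambda/\Delta^2)\le C_0k .
\]
At a price of $e^{-\Lambda}$, the reset in line 3 can now be ignored.

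Condition on $Y=y$. A run reads exactly the binary word $\omega$ and returns 1 with probability $c_\omega y^{|\omega|_1}(1-y)^{|\omega|_0}$, where the exponents count ones and zeros and $c_\omega$ is free of $y$. The numbers of such runs, for different words, are independent Poisson variables. Their means add up to $2M+h(y)$. Hence
\[
\bbP(\alpha,\beta\mid Y=y)=c_{\alpha,\beta}\,y^\alpha(1-y)^\beta e^{-h(y)}
\]
with $c_{\alpha,\beta}$ free of $y$. Let $\psi$ be the $\Bet(s,b)$ density, and write $\psi[E]$ for its mass on a set $E$. By \eqref{eq:factor} and Bayes' rule, the distribution of $Y$ given $(\alpha,\beta)$ is exactly $\psi$ conditioned on $J$.

Next, the conditioning on $J$ has little effect. Let $I=[a(1-3\Delta),a(1+3\Delta)]$. By \eqref{eq:tail} with $u=2\Delta$, and since $1-\Delta\le k/(\nu a)\le1$, the $\Gam(k,\nu)$ distribution has mass at most $2e^{-\Lambda}$ outside $I$. The same holds for $Y$. By Markov's inequality, $\psi[I]>\psi[J]/2$ except with probability $4e^{-\Lambda}$.

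When $\psi[I]>\psi[J]/2$, the mode $y^*$ of $\psi$ is within $9a\Delta$ of $a$. For otherwise an adjacent translate of $I$ inside $J$ would have at least as much mass as $I$. On $J$,
\[
-(\ln\psi)''(y)\ge\frac{k-d-1}{y^2}+\frac j{(1-y)^2}\ge\frac49\cdot\frac{k-1}{a^2}\ge\frac k{4a^2}.
\]
Each endpoint $x$ of $J$ is at least $3a\Delta$ from $y^*$, so $\psi(x)\le e^{-\Lambda}\psi(y^*)$. At the right endpoint, log-concavity then gives $\psi(x+t)\le e^{-\Lambda}\psi(y^*+t)$ for $t>0$. Integrating over $t$, and treating the left endpoint likewise, gives $\psi[J^c]\le2e^{-\Lambda}$.

Let $Y'$ be drawn from $\psi$. Its unconditional distribution is within $\bbE(\psi[J^c])\le6e^{-\Lambda}$ of that of $Y$, and so within $8e^{-\Lambda}$ of $\Gam(k,\nu)$. By Theorem~\ref{thm:beta}, the output is distributed as $\nu\min(Y'/p,1)$. If $Y''\sim\Gam(k,\nu)$, then $\nu Y''/p\sim\Gam(k,p)$. Also $I\subset(0,p_0]$, so $\bbP(Y''>p)\le2e^{-\Lambda}$. The errors add up to $11e^{-\Lambda}$.
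\end{proof}

\subsection{Running time}

It remains to supply $p_0$. A separate first stage of the required accuracy would cost too much. However, independent gamma variables with the same rate can be added, so every stage can count toward the output while also guiding the next stage.

\paragraph*{\textsf{multi\_stage\_gamma}}
\begin{enumerate}
\item Given $k$ and $\eta$, set $\Lambda=\ln(13k/\eta)$, $K=1$, and $X=\Gamma_{T_1}$.
\item Let $p_0$ be the point of $[0,1]$ nearest to $(K-2\sqrt{K\Lambda})/X$, and let $k'=\min(K,k-K)$.
\item Run \textsf{gamma\_block} with $(k',\Lambda,p_0)$ on fresh draws. Add its output to $X$, and add $k'$ to $K$.
\item If $K<k$, go to line 2. Otherwise return $X$.
\end{enumerate}

The following contains Theorem~\ref{thm:main}(c).

\begin{theorem}\label{thm:multi}
For $k\ge2$ and $0<\eta\le k^{-2}$, \textsf{multi\_stage\_gamma} is a $(k,\eta)$-sampler. It reads $S\le Ck$ ones, and
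\[
\bbE_p(S)\le k(1-p)+Cp\sqrt{k\ln(1/\eta)}+C\ln k .
\]
\end{theorem}

\begin{proof}
Call a stage good if $p(1-4\sqrt{\Lambda/K})\le p_0\le p$. When $K\le4\Lambda$, $p_0=0$ and the stage is good. Otherwise it is good whenever $|pX-K|\le2\sqrt{K\Lambda}$. For $X\sim\Gam(K,p)$, this fails with probability at most $2e^{-\Lambda}$ by \eqref{eq:tail}.

Couple the algorithm, one stage at a time, with a process having independent $\Gam(k',p)$ increments. By Theorem~\ref{thm:block}, a good stage breaks the coupling with probability at most $11e^{-\Lambda}$. There are $\lceil\log_2k\rceil\le k$ stages. So with probability at least $1-\eta$, every stage is good and the outputs agree.

Given the past, a good stage reads on average at most $k'(1-p)+Cp\sqrt{K\Lambda}+1$ ones. Every stage reads at most $Ck'$ ones, so the stages that are not good add at most $Ck\eta\le C$ to the expectation. Since $K$ doubles, the values of $\sqrt K$ add up to at most $C\sqrt k$. Finally, $\Lambda\le C\ln(1/\eta)$.
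\end{proof}

\section{Unbiased and pivotal approach}

By Theorem~\ref{thm:main}(a), the error of the sampler cannot be removed. It can, however, be hidden inside a rare event that has a pivotal distribution with heavier tails. On that event the algorithm reads further into the stream, and subtracts the conditional distribution of what it would have returned. Corrections of this kind underlie the factories of \cite{NP,LKPR}. The difficulty is to keep the corrected density nonnegative, which requires the error to remain small after conditioning.

Given $T_m=t$, all arrangements of the first $m-1$ ones are equally likely. So the conditional distributions below are free of $p$.

\begin{theorem}\label{thm:condition}
Let $\xi\in[-1,1]$ be determined by $B_1,\ldots,B_{T_r}$ and auxiliary randomness. Suppose $|\bbE_p(\xi)|\le\eta$ for all $p\in(0,1]$. Then for $m=6r$ and all $t\ge m$,
\[
|\bbE(\xi\mid T_m=t)|\le4m\left(\sqrt\eta+(2/3)^r\right).
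\]
\end{theorem}

\begin{proof}
Assume $\eta\le1$, and put $\eta'=\sqrt\eta+(2/3)^r$. For $n\ge r$ and complex $|\zeta|<1$, set
\begin{equation}\label{eq:series}
D(\zeta)=(1-\zeta)^n\sum_{i\ge0}\binom{n+i-1}{i}\bbE(\xi\mid T_n=n+i)\,\zeta^i .
\end{equation}
For $q\in[0,1)$, $D(q)=\bbE_{1-q}(\xi)$. So $D$ does not depend on $n$, and $|D|\le\eta$ on $[0,1)$. Taking $n=r$ shows that $|D|\le\chi^{-r}$, where $\chi=(1-|\zeta|)/|1-\zeta|\le1$. The claim is that
\begin{equation}\label{eq:claim}
\chi^m|D|\le\eta'\chi^2 .
\end{equation}
If $\chi^2<2/3$, this follows from $\chi^{5r}\le(2/3)^r\chi^2$.

For the other case, write $\zeta=\tanh^2\tau$ with $|\operatorname{Im}\tau|<\pi/4$. This map takes the strip onto the unit disk and the real line onto $[0,1)$, and $\chi=\cos(2\operatorname{Im}\tau)$. Consider a point with $\operatorname{Im}\tau=y$ and $\chi^2\ge2/3$. The line at height $2y$ is still inside the strip, and $\cos4y=2\chi^2-1\ge\chi^8$. Hadamard's three lines theorem, between heights $0$ and $2y$, gives $|D|\le\sqrt\eta\,\chi^{-4r}$ at the point. This proves \eqref{eq:claim}.

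For $t=m$ the conditional mean is $D(0)$, so let $t>m$ and $p=m/t$. Take $n=m$ in \eqref{eq:series}, and apply Cauchy's coefficient formula to $D(\zeta)(1-\zeta)^{-m}$ on the circle $|\zeta|=1-p$. The average of $\chi^2$ on this circle is $p/(2-p)$, so
\[
|\bbE(\xi\mid T_m=t)|\;\bbP_p(T_m=t)\le\eta'p .
\]
Now $\bbP_p(T_m=t)=p\,\bbP(\Bin(t,p)=m)$. This binomial has mode $m$, and by Markov's inequality at least half its mass is on $\{0,\ldots,2m-1\}$. Hence $\bbP_p(T_m=t)\ge p/(4m)$.
\end{proof}

Let $k$ be large and $\ell=\lceil320\ln k\rceil$. First draw $R=\Gamma_{T_\ell}/\ell$. Then run \textsf{multi\_stage\_gamma} with $(k+1,k^{-20})$ on the later draws, and let $X'$ be the point of $[kR/4,4kR]$ nearest to its output. Choose an integer $r$ with $k+1\le r\le Ck$ that bounds the number of ones read, and put $m=6r$. With $U$ uniform over $[0,1]$ and $Z$ having density $e^{-2|x|}$, both independent of everything else, define
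\[
X_1=X'U^{1/k},\qquad X_2=\Gamma_{T_{k+1}}U^{1/k},\qquad X_3=\frac43\cdot\frac{k-1}{m-1}\,\Gamma_{T_m}e^Z .
\]
Let $g_{i,t}$ be the density of $\ln(X_im/(kt))$ given $T_m=t$.

\paragraph*{\textsf{pivotal\_gamma}}
\begin{enumerate}
\item Set $w=k^{-2}$. With probability $1-w$, generate and return $X_1$.
\item Otherwise read the stream up to $t=T_m$, draw $x$ from the density
\begin{equation}\label{eq:residual}
g_{3,t}+\frac{1-w}{w}\,(g_{2,t}-g_{1,t}),
\end{equation}
and return $(kt/m)e^x$.
\end{enumerate}

\begin{theorem}\label{thm:exact}
For all large $k$, \eqref{eq:residual} is a probability density for every $t\ge m$, and \textsf{pivotal\_gamma} is a $(k,k^{-2})$-sampler. If $X$ is its output, then $(k-1)/X$ is unbiased and pivotal. Moreover,
\[
\bbE_p(S)\le k(1-p)+Cp\sqrt{k\ln k}+C\ln k .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tail}, $pR\in[1/2,3/2]$ except with probability $2k^{-20}$, and $\Gamma_{k+1}/k\in[1/2,2]$ except with probability $2e^{-ck}$. So $X'$ and $\Gamma_{T_{k+1}}$ are within $Ck^{-20}$ in total variation for every $p$. Apply Theorem~\ref{thm:condition} to $\xi=\ind(X'\in E)-\ind(\Gamma_{T_{k+1}}\in E)$ for each Borel set $E$. It shows that the two distributions given $T_m=t$ are within $Ck^{-9}$. The density of $\ln U^{1/k}$ is at most $ke^{-4|x|}\le k$, so
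\[
|g_{1,t}-g_{2,t}|\le Ck^{-8}.
\]

For the tails, attach the draws to the points of a Poisson process of rate 1. The ones and the zeros then form independent Poisson processes. The ratio of the times of the $\ell$th and $m$th ones is $\Bet(\ell,m-\ell)$, independently of the latter time and of the zeros. So given $T_m=t$, $\ell R$ is distributed as $\Gamma_t$ times an independent $\Bet(\ell,m-\ell)$ variable. The gamma and beta moment formulas give $\bbE((Rm/t)^{\pm4}\mid T_m=t)\le C$. Since $X'/k$ is within a factor 4 of $R$, it follows that
\[
g_{1,t}(x)\le Cke^{-4|x|}.
\]

The geometric mean of the two bounds gives $g_{1,t}(x)-g_{2,t}(x)\le Ck^{-7/2}e^{-2|x|}$. On the other hand, $g_{3,t}$ is the density of $Z+\ln(\Gamma_t/t)$ plus a bounded constant, so $g_{3,t}(x)\ge ce^{-2|x|}$. Hence \eqref{eq:residual} is nonnegative for large $k$, and it integrates to 1.

Let $\mathcal L_i$ be the distribution of $X_i$. Averaging over $T_m$, the output has distribution
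\[
(1-w)\mathcal L_1+w\mathcal L_3+(1-w)(\mathcal L_2-\mathcal L_1)=(1-w)\mathcal L_2+w\mathcal L_3 .
\]
Here $\mathcal L_2=\Gam(k,p)$, because $U^{1/k}\sim\Bet(k,1)$. The distribution of $pX_3$ is free of $p$, and $\bbE(e^{-Z})=4/3$ gives $\bbE_p((k-1)/X_3)=p$. The running time follows from Theorem~\ref{thm:multi}, since $\ell+wm\le C\ln k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}(b)]
Take $k=\lceil z^2\epsilon^{-2}+C_1\epsilon^{-1}\rceil$. By the Berry--Esseen theorem,
\[
\bbP(|(k-1)/\Gamma_k-1|>\epsilon)\le2\Phi(-\epsilon\sqrt k)+C\epsilon\le\delta-cC_1\epsilon+C\epsilon
\]
for small $\epsilon$, where $c$ and $C$ do not depend on $C_1$. For $C_1$ large, this is at most $\delta-k^{-2}$. Now apply Theorem~\ref{thm:exact}.
\end{proof}

\section{Lower bounds}

\subsection{Sampling the gamma distribution}

Comparing Fisher information accounts only for the term $k(1-p)/p$. The second term comes from comparing $p$ with a smaller mean, about as far away as the accuracy $\eta$ allows.

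\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Fix $p$, and assume $\bbE_p(T)<\infty$. Let $q=1-p$ and $p'=p(1-t)$ for $t\in(0,1)$. Let $H$ be the Kullback--Leibler divergence of the output distribution under $p$ from that under $p'$, and let $H_1$ be the same divergence for one draw. Wald's identity and the data processing inequality give $H\le\bbE_p(T)H_1$. For an exact sampler, $H=kL$ with $L=-\ln(1-t)-t$.

Let $\bar u=L/(-\ln(1-t))$, which is the mean of the density proportional to $1/(1-u)$ on $(0,t)$. That density is increasing, so $\bar u\ge t/2$. Since $u/(q+pu)$ is concave, Jensen's inequality gives
\[
H_1=\int_{p'}^p\frac{p-y}{y(1-y)}\,dy=p\int_0^t\frac{u}{q+pu}\cdot\frac{du}{1-u}\le\frac{pL}{q+p\bar u}.
\]
Therefore
\begin{equation}\label{eq:kl}
\bbE_p(T)\ge\frac HL\left(\frac qp+\bar u\right).
\end{equation}
As $t\to1$, $\bar u\to1$. This proves (a).

For (b), let $\Lambda=\ln(1/\eta)\in[1,k]$ and $t=\sqrt{\Lambda/(24k)}\le1/4$. The log likelihood ratio of the two gamma distributions is $\rho(x)=-k\ln(1-t)-ptx$. Under $\Gam(k,p)$ it has mean $kL$, and
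\[
\bbE(e^{4\rho})=(1-t)^{-4k}(1+4t)^{-k}\le e^{12kt^2}=\eta^{-1/2}.
\]
Let $\varphi$ be $\rho$ truncated to $[-\Lambda,\Lambda/4]$. Then $\varphi\ge\rho-\eta e^{4\rho}$ and $e^\varphi\le e^\rho+\eta$. For the output $X$ of a $(k,\eta)$-sampler, it follows that
\[
\bbE_p(\varphi(X))\ge kL-\sqrt\eta-2\Lambda\eta,\qquad \bbE_{p'}(e^{\varphi(X)})\le1+\eta+\eta^{3/4}.
\]
The Donsker--Varadhan inequality $H\ge\bbE_p(\varphi(X))-\ln\bbE_{p'}(e^{\varphi(X)})$ now gives $H\ge kL-C\sqrt\eta$. Since $L\ge t^2/2\ge1/(48k)$ and $\sqrt\eta\le1/k$, this means $H/L\ge k-C$. Substituting in \eqref{eq:kl} and using $t/2\le\bar u\le1$ gives $\bbE_p(T)\ge kq/p+kt/2-C/p$.
\end{proof}

\subsection{Arbitrary pivotal estimates}

The argument plays the two ends of $(0,1]$ against each other. Near $p=0$, a small overhead forces the relative error to have a light upper tail. Pivotality carries this tail to means near 1, where it is expensive.

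The first step averages over a widely spread prior, in the spirit of Stein and Wald \cite{SW}. For a fixed number of ones, Mendo and Hernando \cite[Theorem 1]{MH} proved a bound of this type on coverage. Here the stopping rule is arbitrary.

\begin{theorem}\label{thm:average}
Let $\varphi:\mathbb R\to[0,2]$ be measurable and vanish outside a compact subset of $(0,\infty)$. Let $\lambda$ be affine and strictly increasing, with $\lambda(0)\ge0$. Suppose $\bbE(\varphi(x/\Gamma_s))\le\lambda(s)$ for all $x>0$ and all integers $s\ge1$. Then every estimate satisfies
\[
\inf_p\bbE_p(\varphi(\hat p/p))\le\lambda\Big(\sup_p\bbE_p(S)\Big).
\]
\end{theorem}

\begin{proof}
Draw $\ln p$ uniformly from $[-2R,-R]$ and run the algorithm. It suffices to show that $\bbE(\varphi(\hat p/p))\le\bbE(\lambda(S))+o(1)$ as $R\to\infty$. Choose an integer $s^*\ge1$ with $\lambda(s^*)\ge2$. When $S>s^*$, the inequality $\varphi\le\lambda(S)$ is automatic.

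The measure $\bbP_p(S=0,\hat p\in\cdot)$ is dominated, for all $p$, by the subprobability distribution of the output on the stream of all zeros. Integrating over $\ln p$ shows that the event $S=0$ contributes $O(1/R)$.

Now let $1\le S\le s^*$, and let $F$ be the number of zeros read. Then $T_1-1\le F\le T_{s^*+1}$, and both bounds, multiplied by $p$, have gamma limits as $p\to0$. So outside an event of probability $o(1)$, $\ln F\in[R+\sqrt R,2R-\sqrt R]$. Given such data and the auxiliary randomness, the posterior density of $pF$ is proportional to $y^{S-1}(1-y/F)^F$ on an interval containing $[e^{-\sqrt R},e^{\sqrt R}]$. By dominated convergence it tends to $\Gam(S,1)$ in total variation, uniformly over these data. So the posterior mean of $\varphi(\hat pF/(pF))$ is at most $\lambda(S)+o(1)$.
\end{proof}

Write $\kappa=z^2\epsilon^{-2}$ and $G(x)=2\Phi(z\sqrt x)-1$. The function $G$ is strictly concave on $[0,\infty)$. Its tangent at 1 is $G_1(x)=1-\delta+G'(1)(x-1)$. Put $\gamma=\min_{[0,1/2]}(G_1-G)$, so that $0<\gamma\le G_1(0)<1$.

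\begin{proof}[Proof of Theorem~\ref{thm:pivot}(a)]
Assume $\Omega\le\epsilon^{-3/2}$, as otherwise there is nothing to prove. Set $u=\sqrt{8\ln(1/\epsilon)/\kappa}$. Then $u\to0$ and $\epsilon/u\to0$ as $\epsilon\to0$. For $x>0$ and an integer $s\ge1$, let
\[
P_{\rm in}=\bbP(|x/\Gamma_s-1|\le\epsilon),\qquad P_{\rm out}=\bbP(x/\Gamma_s>1+3u).
\]
The main claim is that, for small $\epsilon$ and all such $x$ and $s$,
\begin{equation}\label{eq:lagrange}
P_{\rm in}+\gamma P_{\rm out}\le G_1(s/\kappa)+4\epsilon .
\end{equation}

The variable $\ln(\Gamma_s/s)$ has a unimodal density with mode 0. By Stirling's bound, the density at $y$ is at most $\sqrt{s/(2\pi)}\exp(-s(e^y-1-y))$. Now $P_{\rm in}$ is the mass of an interval of length $2b$, where $\tanh b=\epsilon$. The heaviest such interval contains 0, and on it $e^y-1-y\ge e^{-2b}y^2/2$. Since $be^{-b}\le\epsilon$ and $e^b\le1+2\epsilon$,
\begin{equation}\label{eq:cover}
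P_{\rm in}\le e^b\left(2\Phi(be^{-b}\sqrt s)-1\right)\le G(s/\kappa)+2\epsilon .
\end{equation}
For $s\le\kappa/2$, this proves \eqref{eq:lagrange} by the choice of $\gamma$.

For $s>\kappa/2$, \eqref{eq:tail} gives $|\Gamma_s/s-1|\le u$ except with probability $2\epsilon$. If $x/s\le(1+\epsilon)(1+u)$, then $P_{\rm out}\le2\epsilon$, because $(1+\epsilon)(1+u)/(1-u)\le1+3u$. In this case \eqref{eq:lagrange} follows from \eqref{eq:cover}. Otherwise $P_{\rm in}\le2\epsilon$, and \eqref{eq:lagrange} follows from $\gamma\le G_1(0)$.

Let $\theta=\bbP_p(\hat p/p>1+3u)$, which by pivotality is free of $p$. Apply Theorem~\ref{thm:average} to $\varphi=\ind_{[1-\epsilon,1+\epsilon]}+\gamma\ind_{(1+3u,n]}$, and let $n\to\infty$. Since $\bbE_p(S)\le\kappa+\Omega$,
\[
1-\delta+\gamma\theta\le1-\delta+G'(1)\Omega/\kappa+4\epsilon .
\]
Hence $\theta\le C\sqrt\epsilon$.

Finally, let $E$ be the event $\hat p\ge1-\epsilon$, and let $p'=(1-\epsilon)/(1+4u)$. Then $\bbP_1(E)\ge1-\delta$ and $\bbP_{p'}(E)\le\theta$. Also $\bbE_1(T)\le\Omega$. Keeping only the runs in which every draw is a one, and using Jensen's inequality,
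\[
C\sqrt\epsilon\ge\bbP_{p'}(E)\ge\bbE_1\big((p')^T\ind_E\big)\ge(1-\delta)(p')^{\Omega/(1-\delta)} .
\]
Since $\ln(1/p')\le5u$, this gives $\Omega\ge c\ln(1/\epsilon)/u\ge c_\delta\,\epsilon^{-1}\sqrt{\ln(1/\epsilon)}$.
\end{proof}

\subsection{The role of pivotality}\label{sec:double}

A routine use of double sampling, in the manner of Cox \cite{Cox}, confirms that the bound just proved fails without pivotality. Let $n=\lceil1/\epsilon\rceil$ and $q=1-p$. Draw $n$ geometric variables from the stream, and let $N\sim\Bin(n,q)$ count those that exceed 1. For a large constant $Q$, set $s=\lceil\kappa(N+Q^3)/n\rceil$, and return $s/T_s$ computed from fresh draws. The overhead is at most $n+\kappa Q^3/n+1=O(1/\epsilon)$.

To see that this is an ras, put $\mu=nq$. Given $N$, the variable $pT_s/s$ has mean 1 and variance $q/s$. The estimate succeeds if this variable is within $\epsilon/(1+\epsilon)$ of 1. When $\mu\le Q^2$, Chebyshev's inequality bounds the failure probability by $4/(z^2Q)\le\delta$.

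When $\mu>Q^2$, let $x=(N+Q)/(\mu(1+\epsilon)^2)$. A geometric variable has kurtosis at most $10/q$, so the Berry--Esseen theorem bounds the conditional success probability below by $G(x)-C/\sqrt{sq}$. The subtracted term has mean at most $C/\mu$, because $sq\ge c(N+1)\mu$ and $\bbE(1/(N+1))\le1/\mu$. Since $\epsilon\mu\le2$, for $Q\ge16$ it holds that
\[
\bbE(x-1)\ge(Q/4-4)/\mu,\qquad \bbE((x-1)^2)\le2/\mu .
\]
As $G(x)\ge G_1(x)-C(x-1)^2$, the success probability is at least $1-\delta+(cQ-C)/\mu$. This is at least $1-\delta$ for large $Q$.

\section{Conclusion}

\GBAS{} is an optimal way to produce its own output distribution, at every value of $p$. That optimality depends on events of exponentially small probability. With an error $\eta\in[e^{-k},k^{-2}]$ allowed and $p\ge k^{-1/3}$, the best running time is
\[
\frac{k(1-p)}p+\Theta\left(\sqrt{k\ln(1/\eta)}\right).
\]
Consequently, the speedup of $1/(1-p)$ sought in \cite{Hu22} is compatible with an unbiased estimate whose relative error distribution is known exactly. The smallest overhead of such an estimate has order $\epsilon^{-1}\sqrt{\ln(1/\epsilon)}$.

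These results count Bernoulli draws only. The constants in the construction are large, and no gain is claimed at moderate values of $\epsilon$. The best constants in the second order terms remain open.

\end{document}
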